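# Profit Maximization of a Cognitive Virtual Operator with Hidden Primary Activity: A Sharp Constant Loss under Predictable Leasing Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cognitive virtual network operator that senses and leases $n$ channels, shares one power budget among them, and learns about the primary users only through its own sensing and collisions. The primary users follow independent two-state Markov chains with known transition probabilities. Channel gains are independent, with known and possibly periodic laws. When leasing prices are constant or posted sufficiently far ahead, we give a polynomial-time on-line policy that loses at most the revenue of $\kappa+\epsilon$ nats per slot for every $n$, where $\kappa=0.5734\ldots$ (about 0.83 bit). No smaller constant is achievable within polynomial time and horizon unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If prices are posted every $H$ slots, the loss grows by at most $nK/H$, where $K$ bounds the cost of relearning one channel. For $K=O(\log n)$ and $H=\lceil n^\beta\rceil$ with $0\le\beta<1$, the resulting exponent $1-\beta$ is optimal unless $\mathrm{PSPACE}=\mathrm{MA}$. Both lower bounds use periodic gains.

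## 1 Introduction

A cognitive mobile virtual network operator (C-MVNO) sells wireless service without owning spectrum. It rents some channels and searches for idle ones among others. Li, Huang and Li [1] formulated its dynamic profit maximization problem, which joins pricing, leasing, imperfect sensing, power allocation and the protection of primary users.

Primary traffic has memory, and this is where the problem becomes difficult. The Markov extension in [1] assumes that the previous state of every channel is disclosed, including channels that were not sensed. Even then, its algorithm takes exponential time when the chains differ. Without disclosure, the operator faces a constrained partially observable Markov decision process (POMDP) with up to $2^n$ hidden states.

We ask how much profit an efficient operator must give up in this setting. The answer involves the constant

$$\kappa=\mathbb E[N\log N]=0.5734\ldots,\qquad N\sim\mathrm{Poisson}(1).$$

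Our results assume independent channels with known primary and fading statistics. Money is measured in units of the highest selling price of one nat.

- *A loss independent of network size:* With constant leasing prices, or prices posted far enough ahead, a polynomial-time policy loses at most $\kappa+\epsilon$ per slot against the optimal POMDP policy. It allows heterogeneous chains, heterogeneous users and sensing errors. It keeps queues bounded and meets every collision constraint (Theorem 1).

- *The constant is sharp:* With periodic gains, no policy with polynomial running and convergence time attains a smaller constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 2).

- *A trade-off between price notice and profit:* Posting prices every $H$ slots adds at most $nK/H$ to the loss, with $K$ defined in (1). With periodic gains and $H=\lceil n^\beta\rceil$, $\beta<1$, estimating the optimal profit within $n^{1-\epsilon}/H$ is PSPACE-hard. Policies with that loss need not even have polynomial size, unless $\mathrm{PSPACE}=\mathrm{MA}$ (Theorem 3).

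Section 2 reviews related work. Sections 3 and 4 give the model and the problem. Section 5 develops the policy, Section 6 gives the lower bounds, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Related Work

Earlier work falls into three groups.

The first concerns operators and power allocation. Duan et al. [2] studied static sensing and leasing. The closest work is [1], whose policy approaches the optimum when its per-slot problem is solved exactly and primary activity is memoryless or disclosed. Chung et al. [3] studied channel selection with water-filling, and Thekumparampil et al. [4] proved that water-filling is submodular. These works do not treat hidden Markov activity.

The second concerns restless bandits [5], which are PSPACE-hard in general [6]. For hidden two-state channels with one play per slot, myopic sensing is optimal when the channels are identical and positively correlated [7]. Guha et al. [8] obtained a $(2+\epsilon)$-approximation for heterogeneous positively correlated channels. Li and Neely [9] used a frame-based drift argument to optimize over an inner bound on the capacity region. In our problem the channels compete for power, and this permits a universal additive guarantee against the true optimum.

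The third concerns shared random signals. Brown and Zhang [10] gave fluid policies that are asymptotically optimal as the number of projects grows. Cetin et al. [11] obtained efficient policies at fixed normalized accuracy for correlated packing problems. Dyer and Stougie [12] proved PSPACE-hardness of multistage programs with decision-dependent uncertainty. The price in our Theorem 3 is exogenous.

Several of our tools are borrowed. We use Lagrangian decomposition [5], drift-plus-penalty control [1], [9], [13], multiplicative weights [14] and belief grids [15]. Poisson comparison gives tight multiplicative bounds for concave coverage [16] and for convex costs [17]. Proposition 2 is an additive counterpart. Theorem 2 follows the partition method of Feige [18], as developed in [16]. Theorem 3 uses the interactive proof of Shamir and Shen [20], [21], and the small-prover argument of [22].

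## 3 System Model

There are $n$ channels and $J$ user queues. Logarithms are natural, and the power budget is 1. All primitive sources of randomness below are mutually independent.

### 3.1 Hidden Primary Activity and Sensing

Sensing channel $i$ has a state $S_i(t)\in\{0,1\}$, where 1 means idle. It is a stationary Markov chain with known kernel $P_i$ and stationary law $\pi_i$. We fix $\tau\ge1$ such that $P_i(s,\cdot)\ge\pi_i(\cdot)/\tau$ for all $i,s$. Such a $\tau$ exists when all transition probabilities are positive. Memoryless activity has $\tau=1$.

In each slot the operator chooses a technology $(\text{cost},P_{fa},P_{md})$ for each sensing channel from a finite menu. It obtains a reading $W_i(t)$, with false alarm probability $P_{fa}$ and missed detection probability $P_{md}$. The menu contains *off*, $(0,1,0)$. It may contain *blind access*, $(0,0,1)$, and *exact sensing*, $(c,0,0)$.

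As in [1], a channel that reads idle is accessed, whatever power it receives. The collision indicator $X_i(t)=(1-S_i(t))W_i(t)$ is observed after the slot. Nothing else about the states is revealed.

### 3.2 Spectrum Leasing

A leasing channel has $S_i\equiv1$, and $W_i(t)=1$ exactly when it is leased at the current common price. Time is divided into frames of $H$ slots. The prices for a frame are posted at its start, and these price vectors are i.i.d. with an unknown law. The market of [1] has $H=1$.

We write $C_i(t)$ for the amount spent on channel $i$, and $C(t)=\sum_iC_i(t)$. Each $C_i(t)$ lies in $[0,C_{\max}]$.

### 3.3 Power Allocation

The gain vector $(h_{ij}(t))_j$ of channel $i$ is observed at the start of slot $t$. These vectors are independent across channels and slots. Their laws are known, finitely supported and periodic with period $T_0$, and are listed in the input. Stationary fading has $T_0=1$. Let $B\ge1$ bound every $\log(1+h_{ij}(t))$.

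After the readings, the operator gives channel $i$ a queue $j_i$ and a power $p_i\ge0$, with $\sum_ip_i\le1$. Queue $j$ receives the rate

$$r_j(t)=\sum_{i:\,j_i=j}S_i(t)W_i(t)\log(1+h_{ij}(t)p_i).$$

### 3.4 Demand and Queuing Dynamics

The operator observes an i.i.d. market state $M(t)$ with an unknown law. For each queue it chooses an admission decision $O_j(t)\in\{0,1\}$ and a price $q_j(t)$ from a finite subset of $[0,1]$. The demand $A_j(t)\in[0,A_{\max}]$ is then drawn afresh, with known mean $D_j(q_j(t),M(t))$. Queues start empty and satisfy

$$Q_j(t+1)=(Q_j(t)-r_j(t))^++O_j(t)A_j(t).$$

## 4 Problem Formulation

The profit in slot $t$ is $R(t)=\sum_jq_j(t)O_j(t)A_j(t)-C(t)$. Given tolerances $\eta_i\in(0,1]$, a causal policy is *feasible* if, for all $i$ and $j$,

$$\frac{\mathbb E\,Q_j(T)}{T}\to0,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,X_i(t)\le\eta_i .$$

Let $R^*$ be the supremum of $\limsup_T\frac1T\sum_{t<T}\mathbb E\,R(t)$ over feasible policies, with no limit on memory or computation. A policy's *loss* is its shortfall from $R^*$.

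Define the **relearning cost**

$$K=\min\{(\tau-1)B,\;B+c\},\tag{1}$$

where $c=\infty$ if exact sensing is unavailable.

"Polynomial" means polynomial in the input length and in $H$, $\tau$, $B$, $A_{\max}$, $C_{\max}$, $1/\min_i\eta_i$ and $1/\epsilon$. Real quantities in our policy are needed only to polynomially many bits, and we suppress this rounding.

## 5 Profit Maximization Control Policy

### 5.1 Water-Filling as an Entropy Penalty

Let $g(x)=x\log x$, with $g(0)=0$. For $0\le y\le a$, put

$$v(y;a,h)=y\log h+g(a)-g(a-y).$$

If $h=0$, only $y=0$ is allowed, and $v=0$.

**Proposition 1.** *With $Y=\sum_iy_i$,*

$$\max_{p\ge0,\ \sum p_i\le1}\sum_ia_i\log(1+h_ip_i)=\max_{0\le y_i\le a_i}\Big[\sum_iv(y_i;a_i,h_i)-g(Y)\Big].$$

*For every $y$, the powers $p_i=y_i/Y$ (zero if $Y=0$) attain at least the bracketed value.*

*Proof.* The log-sum inequality gives
$$a\log(1+hp)\ge v(y;a,h)+y\log(p/y),$$
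with equality at $y=ahp/(1+hp)$. It also gives $\sum_iy_i\log(p_i/y_i)\le-g(Y)$, with equality at $p_i=y_i/Y$. ∎

We call $y_i$ the *bid* of channel $i$ for power. Channels interact only through $g(Y)$, so the value of coordinating them is the amount by which dependence can reduce $\mathbb E\,g(Y)$. To bound it, define

$$\tilde g(x)=g(x)+\tfrac16(x-1)^+(2-x)^+,\qquad \Phi(\mu,\nu)=\max\{g(\mu),\ \tilde g(\mu)-\nu/6\}.$$

On $(1,2)$ we have $\tilde g''=1/x-1/3>0$, and the slope of $\tilde g$ jumps upward at 1 and 2. Hence $\tilde g$ and $\Phi$ are convex.

**Proposition 2 (Decoupling).** *Let $y_1,\dots,y_n\in[0,1]$ be random. Put $\mu=\mathbb EY$ and $\nu=\sum_i\mathbb E[y_i(1-y_i)]$.*

*(a) Under any dependence, $\mathbb E\,g(Y)\ge\Phi(\mu,\nu)$.*

*(b) Under independence, $\mathbb E\,g(Y)\le\Phi(\mu,\nu)+\kappa$.*

The proof is in Appendix A.

### 5.2 Restarting at Frame Boundaries

Fix $\bar w\in[1,2]$, rate weights $w_j\in[0,\bar w]$ and collision weights $z_i\ge0$. Define the *service payoff*

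$$\Lambda(t)=\sum_jw_jr_j(t)-C(t)-\sum_iz_iX_i(t).$$

A *frame policy* uses only the posted prices, observations made within the frame, and private randomness. For a given frame and prices, let $F$ be the best expected total service payoff of a frame policy.

**Proposition 3.** *Given the frame's prices, every causal policy has expected service payoff at most $F+\bar wnK$ in that frame. Forcing $d$ channels to stay off reduces $F$ by at most $\bar wBHd$.*

*Proof.* We construct frame policies that imitate the given policy.

Represent each transition of chain $i$ as a redraw from $\pi_i$ with probability $1/\tau$, and a residual transition otherwise. Privately simulate the policy's past and the redraw times. Let $\sigma_i$ be the first slot of the frame whose simulated state is a redraw. Before $\sigma_i$, leave the real channel off and feed the policy simulated observations. From $\sigma_i$ on, execute its decisions on the real channel.

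The real state at $\sigma_i$ has law $\pi_i$ and is independent of the simulation so far. Thus the imitated run has the correct law. The omitted slots incur no costs or collisions. Each loses at most $\bar wB$, and there are at most $\tau-1$ of them per channel in expectation.

If exact sensing is available, we may instead sense every sensing channel in the first slot, with zero power. Sample the policy's history through that slot conditionally on the observed states, and continue on the real channels. The Markov property gives the correct law, and the loss is at most $n(c+\bar wB)$.

For the last assertion, simulate the $d$ channels throughout the frame. ∎

### 5.3 Algorithm for the Cost Minimization Problem

Under any frame policy, the posterior of the states is a product. Indeed, the prior is a product, decisions depend only on past observations, and each observation's likelihood involves one channel. Let $\omega_i(t)$ be the posterior idle probability after the readings. It is computed by the Bayes filter of channel $i$ alone.

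A *controller* for channel $i$ uses only that channel's observations and the posted prices. It chooses the technology or lease, then a queue $j_i$ and a bid in $[0,a_i]$. Here $a_i=w_{j_i}\omega_iW_i$, and we divide all payoffs by $\bar w$ so that $a_i\le1$. Write $v_i(t)=v(y_i;a_i,h_{ij_i})$.

Take supporting lines of $g$ and $\tilde g$ on a sufficiently fine positive grid. They give a polynomial-size family $\mathcal F$ of affine minorants of $\Phi$,

$$\ell(\mu,\nu)=\theta\mu-\zeta\nu+\alpha,\qquad 0\le\zeta\le1/6,$$

with polynomially bounded coefficients and $\max_{\mathcal F}\ell\ge\Phi-\epsilon/4$ on $[0,n]^2$.

**Algorithm 1: Planning and executing a frame**

1. For each slot $t$, start a copy of Hedge [14] whose experts are the members of $\mathcal F$.
2. For $k=1,\dots,I$:
   - Let $\ell_t^k$, with coefficients $\theta_t,\zeta_t,\alpha_t$, be the current mixture for slot $t$.
   - For each channel, find a controller within $\epsilon H/(2n)$ of the maximum of
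   $$\mathbb E\sum_t\big[v_i-C_i-z_iX_i-\theta_ty_i+\zeta_ty_i(1-y_i)\big].\tag{2}$$
   - Simulate these controllers once. In slot $t$, give expert $\ell$ the gain $\ell\big(\sum_iy_i,\sum_iy_i(1-y_i)\big)$.
3. Independently for each channel, pick one of its $I$ controllers uniformly. Run the chosen controllers with powers $p_i=y_i/Y$.

**Proposition 4.** *In time polynomial also in $\max_iz_i$, Algorithm 1 attains expected service payoff at least $F-\bar wH(\kappa+\epsilon)$.*

*Proof.* We use the normalization $\bar w=1$.

*Solving (2).* Put $y=as$. The best bid earns

$$u(a)=\max_{0\le s\le1}\big[as\log h+sg(a)-ag(1-s)-\theta as+\zeta as(1-as)\big].$$

This is a concave maximization in $s$. For fixed $s$, the second derivative in $a$ is $s/a-2\zeta s^2\ge0$ on $(0,2]$. So $u$ is convex and nonnegative on $[0,2]$, with $u(0)=0$ and $u(2)=O(B+|\theta|)$. On $[0,1]$ it is therefore a supremum of lines with polynomially bounded coefficients.

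Regard the choice of a line as an action. Then (2) is a two-state POMDP with polynomially bounded rewards. Its value functions are suprema of linear functions of the belief, so they have a polynomial Lipschitz constant $\Gamma$. Backward induction with interpolation on a belief grid of mesh $\delta$ has error at most $H\Gamma\delta$. Acting greedily with the exact belief then loses $O(H^2\Gamma\delta)$. An inverse-polynomial mesh suffices.

*Upper bound on $F$.* For any frame policy, choose maximizing bids in Proposition 1. Put
$$\rho_i=\mathbb E\sum_t(v_i-C_i-z_iX_i),$$
and let $\mu_t,\nu_t$ be the bid statistics in slot $t$. By Propositions 1 and 2(a), the payoff is at most $\sum_i\rho_i-\sum_t\ell^k_t(\mu_t,\nu_t)$.

Apart from a constant, this is the sum of the objectives (2). Given the whole history, channel $i$'s next observations have the law determined by its own belief and action. Hence each summand is at most its single-channel Bellman value. The controllers of iteration $k$ therefore satisfy

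$$\sum_i\rho_i^k-\sum_t\ell_t^k(\mu_t^k,\nu_t^k)\ge F-\epsilon H/2.\tag{3}$$

*Averaging.* Let bars denote averages over $k$. For gains of magnitude at most $\Gamma'$, Hedge has average regret $O(\Gamma'\sqrt{\log|\mathcal F|/I})$. Each simulated pair has conditional mean $(\mu_t^k,\nu_t^k)$, and $\ell_t^k$ is fixed before that simulation. By orthogonality of martingale differences, each averaged sampling error has expected magnitude at most $n/\sqrt I$. For a sufficiently large polynomial $I$, it follows that

$$\mathbb E\,\frac1I\sum_k\ell_t^k(\mu_t^k,\nu_t^k)\ge\mathbb E\,\Phi(\bar\mu_t,\bar\nu_t)-\epsilon/2.\tag{4}$$

*Execution.* Readings and collision reports do not depend on the powers. Conditional on Step 2, the bids in Step 3 are therefore independent across channels, with statistics $(\bar\mu_t,\bar\nu_t)$. By Propositions 1 and 2(b), the conditional expected payoff is at least
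$$\sum_i\bar\rho_i-\sum_t\Phi(\bar\mu_t,\bar\nu_t)-\kappa H.$$
Now apply (3) and (4). ∎

### 5.4 The On-line Policy

Maintain virtual queues $Z_i(t+1)=(Z_i(t)-\eta_i)^++X_i(t)$, starting from zero. Group slots into epochs of length $L$. At the start of each epoch, freeze $w_j=Q_j/V$ and $z_i=Z_i/V$.

*Revenue maximization.* In each slot, choose $q_j$ to maximize $(q_j-w_j)D_j(q_j,M(t))$. Admit requests exactly when the maximum is positive.

*Cost minimization.* Disable channel $i$ for the epoch if $z_i>2B/\eta_i$. Use no channels in the first $L_0$ slots. In each remaining frame, run Algorithm 1 on the enabled channels, starting from the stationary prior.

### 5.5 Performance of the Policy

**Theorem 1.** *In the model of Section 3, for every $\epsilon\in(0,1)$ there are polynomially bounded $L_0,L,V$ for which the policy runs in polynomial time per slot and has the following properties.*

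*(a) On every sample path and for all $T$,*

$$Q_j(T)\le V+LA_{\max},\qquad \sum_{t<T}X_i(t)\le\eta_iT+2BV/\eta_i+L.$$

*(b) For every positive multiple $T$ of $L$,*

$$\frac1T\sum_{t<T}\mathbb E\,R(t)\ \ge\ R^*-\kappa-\frac{nK}{H}-\epsilon .$$

The proof is in Appendix B.

If the leasing price is constant, or there is no leasing band, the operator can choose $H$ itself. Taking $H\ge nK/\epsilon$ gives a loss of at most $\kappa+2\epsilon$. For memoryless primary activity $K=0$, so $H=1$ suffices.

The theorem also holds with $H=1$ and $K=0$ when the previous states are disclosed, as in [1]. In that case, condition each frame problem on the disclosed states. The imitation in Proposition 3 then costs nothing, and the other arguments are unchanged. Thus exhaustive search over heterogeneous chains can be avoided at a loss of $\kappa+\epsilon$.

## 6 Limits of Efficient Control

Both lower bounds use one queue, identical primary chains, deterministic periodic gains, and the menu {off, blind access, exact sensing}. We call such networks *simple*.

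### 6.1 Sensing as a Commitment

When primary activity changes slowly, one sensing operation makes a channel safe to use several times. The following game isolates this effect.

A *commitment game* has $m$ rounds and finitely many items. Item $i$ is active in a set $\mathcal T_i$ of $\Delta_i$ rounds, where $1\le\Delta_i\le\Delta$. Round $t$ has a slope $\theta_t\in[0,\theta_{\max}]$ and a supply $k_t\in\{0,N\}$.

In round $t$, a fair coin $\xi_t\in\{0,1\}$ is revealed. The player then decides which items with $\min\mathcal T_i=t$ to buy. The payoff is

$$\sum_t[\theta_tY_t-g(Y_t)],\qquad Y_t=k_t\xi_t+\#\{\text{bought }i:t\in\mathcal T_i\}.$$

Let $\mathrm{val}$ be its optimal expectation.

**Proposition 5.** *Fix $\Delta$. Given a commitment game, $H$, and a rational $\gamma\in(0,1)$, let $n$ be the number of items plus $N$. In polynomial time one can construct a simple network with $n$ channels, and a common collision weight $z$, such that*

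$$B,c=O\big(1+\theta_{\max}+\log(mn/\gamma)\big),\qquad T_0=H\cdot\mathrm{poly}(m,B,1/\gamma).$$

*The leasing price is constant in each frame and uniform on two values. With $w=1$ and $\mathrm{val}'=\mathrm{val}+\frac c2\sum_tk_t$:*

*(a) $T_0R^*\ge\mathrm{val}'-2\gamma n$.*

*(b) From any state at the start of a period, every policy satisfies*

$$\mathbb E\sum_{t\in\text{period}}\Big[\Lambda(t)+z\sum_i\eta_i\Big]\le\mathrm{val}'+2\gamma n.\tag{5}$$

*In particular, $T_0R^*\le\mathrm{val}'+2\gamma n$.*

The proof is in Appendix C.

### 6.2 Sharpness of the Constant

**Theorem 2.** *For every fixed $\epsilon\in(0,\kappa)$, it is NP-hard to distinguish $R^*\ge R_0$ from $R^*\le R_0-\kappa+\epsilon$, for a given $R_0$. This holds for simple networks with polynomially bounded parameters and no leasing band. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy has the guarantees of Theorem 1 with a smaller constant in place of $\kappa$.*

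The proof is in Appendix D.

### 6.3 The Cost of Short Price Notice

A policy has *size* $s$ if a randomized Boolean circuit of size $s$ maps its memory and new observations to its decisions and new memory. Any record of time or backlog is part of the memory. The circuit may depend arbitrarily on the network.

**Theorem 3.** *Fix $\beta\in[0,1)$ and $\epsilon\in(0,1-\beta)$. Consider simple networks with polynomially bounded parameters, $H=\lceil n^\beta\rceil$, $K=O(\log n)$ and $T_0\le Hn^\epsilon$. The leasing price is constant in each frame and uniform on two values.*

*(a) It is PSPACE-hard to distinguish $R^*\ge R_0$ from $R^*\le R_0-3n^{1-\epsilon}/H$.*

*(b) Unless $\mathrm{PSPACE}=\mathrm{MA}$, for every $k$ some such network has no feasible policy of size $n^k$ and loss at most $n^{1-\epsilon}/H$.*

The proof is in Appendix E.

Theorem 1 gives a loss of $O(n^{1-\beta}\log n)$ on this class, so the exponent is tight. Part (b) allows unlimited preprocessing and an arbitrarily long transient. The difficulty requires both hidden states and random prices: by Section 5.5, removing either one brings the loss down to $\kappa+\epsilon$ when $H=1$.

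## 7 Conclusion

Under predictable leasing prices, an operator can control its hidden channels independently and divide power in proportion to their bids. It then loses less than the revenue of one bit per slot, however many channels it has. When periodic gains are allowed, both the constant and the exponent of the loss under shorter price notice are optimal under standard complexity assumptions.

The policy also covers stationary fading, but our lower bounds do not. Whether a constant loss is achievable with hidden states and $T_0=H=1$ remains open.

## Appendix A: Proof of Proposition 2

(a) For fixed $y$, let $N$ be a sum of independent Bernoulli$(y_i)$ variables. Since $N$ is an integer,

$$0\le\mathbb E(N-1)(N-2)=(Y-1)(Y-2)+\sum_iy_i(1-y_i).$$

Hence $g(Y)\ge\tilde g(Y)-\frac16\sum_iy_i(1-y_i)$. Apply Jensen's inequality to $\tilde g$, and separately to $g$.

(b) Let $G(\mu)=\mathbb E\,g(N)$ for $N\sim\mathrm{Poisson}(\mu)$, and let $\varphi=G-g$. Thus $\varphi(1)=\kappa$.

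Replace the $y_i$ one at a time by conditionally Bernoulli$(y_i)$ variables. Let $W$ be the sum of the other terms. Since $g''\ge1/(W+1)$ on $(W,W+1)$, the replacement raises the expectation of $g$ by at least

$$\mathbb E\,\frac{y_i(1-y_i)}{2(W+1)}\ge\frac{\mathbb E[y_i(1-y_i)]}{2(\mu+1)}.$$

Next replace each Bernoulli variable by a Poisson variable with the same mean. This cannot lower the expectation, because at every nonnegative integer a convex function lies on or above its secant line through 0 and 1. Therefore

$$\mathbb E\,g(Y)\le g(\mu)+\varphi(\mu)-\frac{\nu}{2(\mu+1)}.$$

It remains to prove

$$\varphi(\mu)\le\kappa+\tfrac16(\mu-1)^+(2-\mu)^+.\tag{6}$$

Given (6), use the second term of $\Phi$ for $\mu\in[1,2]$ and the first term elsewhere.

*Outside $(1,2)$.* Put $\lambda(s)=-\log(1-s)$. We have $G(\mu)=\mu\,\mathbb E\log(N+1)$ and $\log(k+1)=\int_0^1(1-(1-s)^k)\,ds/\lambda(s)$. Thus

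$$\frac{\varphi(\mu)}\mu=\int_0^1\frac{1-e^{-\mu s}}{\lambda(s)}\,ds-\log\mu.$$

Define $b(s)=1/s-1/\lambda(s)$ on $(0,1)$, and $b(s)=1/s$ for $s\ge1$. The derivative of the right side is $-\int_0^\infty sb(s)e^{-\mu s}ds$. Jensen's inequality gives $0\le\varphi\le1$, so $\varphi(\mu)/\mu\to0$ at infinity. Consequently

$$\varphi(\mu)=\mu\int_0^\infty b(s)e^{-\mu s}ds=\frac12+\int_0^\infty b'(s)e^{-\mu s}ds.$$

The function $b$ is continuous and decreases on $(1,\infty)$. It increases on $(0,1)$, because $\lambda\le2\sinh(\lambda/2)=s/\sqrt{1-s}$. Hence

$$\frac d{d\mu}\big[e^\mu\varphi'(\mu)\big]=-\int_0^\infty s(1-s)b'(s)e^{\mu(1-s)}ds\le0,$$

so $\varphi$ is unimodal. Summing the Poisson series gives, to four decimals,

$$\varphi(1)=0.5734,\qquad\varphi(3/2)=0.5792,\qquad\varphi(2)=0.5697.$$

Thus $\varphi\le\kappa$ outside $(1,2)$.

*On $[1,2]$.* The second difference $g(k+2)-2g(k+1)+g(k)$ is at least $1/(k+1)$, and equals $2\log2$ at $k=0$. Its Poisson expectation is $G''$. Therefore

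$$\varphi''(\mu)\ge e^{-\mu}(2\log2-1-1/\mu)>-1/3.$$

So $\varphi(\mu)-(\mu-1)(2-\mu)/6$ is convex on $[1,2]$. It is at most $\kappa$ at both ends, which proves (6). ∎

## Appendix B: Proof of Theorem 1

(a) Nothing is admitted to queue $j$ in an epoch that starts with $Q_j\ge V$. No collision occurs on channel $i$ in an epoch that starts with $Z_i>2BV/\eta_i$. Induction over epochs bounds $Q_j$ by $V+LA_{\max}$ and $Z_i$ by $2BV/\eta_i+L$. Finally, $\sum_{t<T}X_i(t)\le\eta_iT+Z_i(T)$.

(b) Take $V\ge LA_{\max}$ and $\bar w=1+LA_{\max}/V$. Define
$$\Pi(w)=\mathbb E\sum_j\max_q(q-w_j)^+D_j(q,M).$$
Let $\bar F(w,z)$ be $F/H$, averaged over prices and over $T_0$ consecutive frames.

Fix the weights. For a feasible policy, adding
$$\sum_jw_j(r_j-O_jA_j)+\sum_iz_i(\eta_i-X_i)$$
to $R(t)$ cannot reduce its upper limiting expected average. Proposition 3 therefore gives

$$R^*\le\Pi(w)+\bar F(w,z)+z\cdot\eta+\bar wnK/H.\tag{7}$$

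This remains true when $\bar F$ is computed on the enabled channels only. To see this, apply (7) with the disabled coordinates of $z$ set to zero. Removing a disabled channel costs at most $2B$ per slot, which is less than its restored term $z_i\eta_i$.

Choose $\delta$ with $1/\delta$ an integer. Let $L_0$ be the least positive multiple of $HT_0$ with $n(1-1/\tau)^{L_0}\le\delta$, and let $L=L_0/\delta$. Given the history before an epoch, the states at the end of its silent part are within total variation $\delta$ of the stationary product law.

On enabled channels, $|\Lambda(t)|$ has a polynomial bound $\Gamma$ independent of $L$ and $V$. Apply Proposition 4 with accuracy $\epsilon/8$, and then (7). Conditional on that history,

$$\frac1L\,\mathbb E\sum_{t\in\text{epoch}}\Big[\sum_j(q_j-w_j)O_jA_j+\Lambda+z\cdot\eta\Big]\ge R^*-\bar w\Big(\kappa+\frac\epsilon8+\frac{nK}H\Big)-O(\delta\Gamma).\tag{8}$$

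Let $\mathcal L=\frac12(\sum_jQ_j^2+\sum_iZ_i^2)$. Over an epoch starting at $t$,
$$Q_j(t+L)\le\Big(Q_j(t)-\sum r_j\Big)^++\sum O_jA_j,$$
and likewise for $Z_i$. Squaring gives

$$\frac{\mathcal L(t+L)-\mathcal L(t)}V\le\frac{L^2D_0}V+\sum_{\text{epoch}}\Big[\sum_jw_j(O_jA_j-r_j)+\sum_iz_i(X_i-\eta_i)\Big],$$

where $D_0=J(A_{\max}^2+n^2B^2)/2+n$.

This last bracket and the bracket in (8) add up to the slot's profit. Sum over epochs and use $\mathcal L(0)=0\le\mathcal L(T)$. The average expected profit is at least the right side of (8) minus $LD_0/V$. Choose $1/\delta$ and then $V$ to be sufficiently large polynomials. ∎

## Appendix C: Proof of Proposition 5

*Construction.* Take $\theta_{\max}$ to be an integer, and set

$$c=\big\lceil\Delta^2(\theta_{\max}+1)+\Delta\log(mn/\gamma)\big\rceil,\qquad B=c+\theta_{\max}+1,$$

$$\varrho=\frac\gamma{2\Delta B},\qquad z=\frac{2\Delta B}\varrho,\qquad\delta=\frac\gamma{z\Delta mH}.$$

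Let $m_0$ be the least multiple of $m$ with $m_0H\ge1/\delta$. A period consists of $m_0$ empty frames followed by one frame per round, so $T_0=(m_0+m)H$. Each round takes place in the first slot of its frame.

Each item becomes a sensing channel. In every slot its state is redrawn with probability $\delta$ and otherwise stays unchanged. A redraw is busy with probability $\varrho$. The tolerance is $\eta_i=\gamma/(zT_0)$. The gain is $\exp(\theta_t+c/\Delta_i)$ in rounds $t\in\mathcal T_i$.

There are $N$ leasing channels, with gain $\exp(\theta_t+c)$ in rounds where $k_t=N$. All other gains are zero. The price is 0 when the frame's coin is 1, and $B$ otherwise. Demand is $nB$ per slot at the single selling price 1.

We analyze these exact gains. Rounding them down to rationals preserves (b) and can be made to cost at most $\gamma n$ per period in (a).

The water-filling value $f$ of $k$ channels with positive gains satisfies

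$$\sum_i\log h_i-g(k)\ \le\ f\ \le\ \sum_i\log h_i-g(k)+k\sum_i1/h_i.\tag{9}$$

Equal powers give the lower bound. Jensen's inequality applied to $\sum_i\log(p_i+1/h_i)$ gives the upper bound. Over a period, the last terms total at most $mn^2e^{-c/\Delta}\le\gamma n$.

(a) Follow an optimal game strategy. Lease the active leasing channels when they are free. Sense each bought channel exactly in its first round. If it is idle, access it blindly in its other rounds. Reserve power $1/Y_t$ for each channel counted in $Y_t$.

If all channels were idle, rate minus cost would be at least the game payoff plus $c\sum_tk_t\xi_t$. A bought channel fails in a given round with probability at most $2\varrho$. Failures therefore cost at most $2\varrho\Delta Bn=\gamma n$.

The expected number of collisions per channel and period is at most $\Delta mH\delta=\eta_iT_0$. Admit demand whenever the backlog is below $2nB$. After the first slot the backlog stays in $[nB,3nB]$, so all offered service is sold. This proves (a).

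(b) Call item $i$ bought if its channel is sensed exactly during the period, no later than its first round. This defines a legal randomized game strategy. Let $E_i$ be the event that the channel is accessed blindly in one of its rounds before any exact sensing of it in the period. We claim that

$$\Pr(E_i)\le\frac2\varrho\Pr(\text{a collision on }i\text{ in the period}).\tag{10}$$

Fix the initial state and all randomness except the future path of $S_i$. Until the policy senses channel $i$ exactly or collides on it, its observations do not depend on that path. It therefore follows a fixed script.

If the script has no access of the kind defining $E_i$, then $E_i$ implies a collision. Otherwise, let $t^*$ be the first such access. If $S_i(t^*)=0$, a collision occurs at or before $t^*$. This has probability at least $\varrho(1-(1-\delta)^{m_0H})\ge\varrho/2$. Both cases give (10).

Now bound the rate by treating all accessed channels as idle. Removing a channel lowers the water-filling value by at most $\log(1+h)$. Remove three kinds of access.

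- Leases at price $B$. Each costs at least its contribution.
- Accesses at or after the first exact sensing of an unbought channel. They contribute at most $(\Delta_i-1)(c/\Delta_i+\theta_{\max}+1)\le c$, which the sensing cost covers.
- Accesses of the kind defining $E_i$. They contribute at most $\Delta B\,\mathbf 1_{E_i}$. By (10), the collision penalty covers this in expectation.

Only bought channels and free leases remain. Adding any missing ones can only increase the rate. Hence (9) gives $\mathbb E\sum\Lambda\le\mathrm{val}'+\gamma n$. Since $zT_0\sum_i\eta_i\le\gamma n$, we obtain (5).

Finally, revenue equals admitted traffic, so

$$\sum_{t<T}R(t)\le\sum_{t<T}\Big[\Lambda(t)+z\sum_i\eta_i\Big]+Q(T)+z\sum_i\Big(\sum_{t<T}X_i(t)-\eta_iT\Big).\tag{11}$$

For feasible policies, (5) and (11) give the upper bound on $R^*$. ∎

## Appendix D: Proof of Theorem 2

We use the following form of Label Cover [18], [19]. An instance is a bipartite graph on $\mathcal U\cup\mathcal V$. Each edge carries a map $\pi_{uv}$ from labels of $v$ to labels of $u$. For every $\sigma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a fraction $\sigma$. The graph may be taken biregular, with degrees and alphabets depending only on $\sigma$.

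*The game.* Create an item $(v,l)$ for each label $l$ of each $v\in\mathcal V$. Create a round $(u,f)$ for each $u\in\mathcal U$ and each map $f$ from labels of $u$ to neighbors of $u$. Item $(v,l)$ is active in that round if $v$ is adjacent to $u$ and $f(\pi_{uv}(l))=v$. Thus $\Delta$ is a constant.

Set $N=0$. With $G$ as in Appendix A, give every round the slope $\theta=G'(1)=1.0475\ldots<\log3$. Since $G$ is convex, $\theta\mu-G(\mu)\le\theta-\kappa$ for all $\mu$.

If a labeling satisfies all edges, buying its items gives load exactly 1 in every round. So $\mathrm{val}/m\ge\theta$.

*Soundness.* Fix any purchase, viewed as a list of labels for each $v$. Fix $u$ and draw $f$ uniformly. Then $Y=\sum_aY_a$, where $Y_a$ counts the listed labels of $f(a)$ that project to the label $a$ of $u$. These are independent nonnegative integers. Put
$$q_a=\Pr(Y_a>0),\qquad q_u^*=\max_aq_a,\qquad\mu_u=\mathbb EY.$$
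Here $\mu_u$ is the average list size among the neighbors of $u$.

We use the identity

$$g(x)=\int_0^\infty\frac{e^{-sx}-1+x(1-e^{-s})}{s^2}\,ds.$$

It holds because both sides vanish at 0 and 1 and have second derivative $1/x$. Let $b_a(s)=\mathbb E(1-e^{-sY_a})$. Integrality gives $b_a\le\min\{q_a,(1-e^{-s})\mathbb EY_a\}$. Therefore

$$\mathbb Ee^{-sY}=\prod_a(1-b_a)\ge e^{-\mu_u(1-e^{-s})}-\frac12\sum_ab_a^2.$$

Since $\int_0^\infty\min(q,sx)^2s^{-2}ds=2qx$, integration yields

$$\mathbb E\,g(Y)\ge G(\mu_u)-q_u^*\mu_u.$$

If $\mu_u\le3$, the mean payoff of the rounds of $u$ is thus at most $\theta-\kappa+3q_u^*$. If $\mu_u>3$, it is negative by Jensen's inequality.

Label each $v$ uniformly from its list, or arbitrarily if the list is empty. Label $u$ by a maximizer of $q_a$. When $\mu_u\le3$, at most a fraction $3/k$ of its neighbors have lists longer than $k$. So the expected fraction of satisfied edges at $u$ is at least $(q_u^*-3/k)/k$. In a negative instance this implies

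$$\mathrm{val}/m\le\theta-\kappa+3k\sigma+9/k.$$

Choose $k$ and then $\sigma$ so that $3k\sigma+9/k\le\epsilon/2$.

*The network.* Apply Proposition 5 with $H=1$ and a rational $\gamma=\Theta(\epsilon/n)$ satisfying $\gamma n\le\epsilon/10$. Take $T_0/m$ copies with disjoint channels, and shift their gain schedules by successive multiples of $m$. They share one queue and one power budget, with the demand enlarged accordingly.

Every slot is a round of exactly one copy. Service payoffs therefore add, and each copy sees the others only as independent randomness. Both parts of Proposition 5 apply to each copy, giving
$$|R^*-\mathrm{val}/m|\le\epsilon/5.$$
This proves the gap, with room to choose a rational $R_0$.

Finally, suppose a polynomial-time policy had the guarantees of Theorem 1 with a constant $\kappa'<\kappa$. Choose $\epsilon$ much smaller than $\kappa-\kappa'$. There is no leasing band, so we may take $H\ge nK/\epsilon$ for the combined network. Simulate the policy for a sufficiently large polynomial horizon.

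In a positive instance, (11) and the guarantees show that the expected average of $\Lambda+z\sum_i\eta_i$ is at least $R_0-\kappa'-O(\epsilon)$. In a negative instance, (5) bounds it by $R_0-\kappa+O(\epsilon)$. Payoffs are polynomially bounded, so repeated simulation distinguishes the two cases. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## Appendix E: Proof of Theorem 3

*A verifier with little memory.* Start with a quantified 3-CNF formula. By adding innermost existential copies linked by equivalences, we may assume that each variable occurs a bounded number of times.

Shen's public-coin protocol [21] for this formula works over a field of characteristic two and polynomial size. In each of polynomially many stages, the prover sends a univariate polynomial. The verifier checks it against the current claim, using at most one earlier challenge. It then evaluates the polynomial at a fresh challenge to obtain the next claim. At the end it evaluates the product of the clause polynomials at the latest challenges. True formulas have a prover that is always accepted. For false formulas, every prover is accepted with probability at most $1/2$.

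Bounded occurrence makes all message degrees constant. The verifier therefore needs only logarithmic memory, provided it may reread old coins in a fixed order.

Unfold its states into a polynomial-size graph with one source and $M$ layers of edges, deleting unreachable nodes. In a *choice layer*, the prover picks an outgoing edge. In a *reading layer*, each node has two edges labeled 0 and 1, and a specified coin selects one. Some final nodes are accepting.

*Linear equations.* Give each edge two variables $x_e,\bar x_e\in[0,1]$. In a reading layer $k$, let $s_k$ be the sum of $x_e$ over edges labeled 1. List the following equations layer by layer, in the order shown.

1. If layer $k$ reads a coin for the first time, write $s_k+\xi=1$, where $\xi$ is the complement of that coin. If it rereads a coin last read in layer $k'$, write $s_k=s_{k'}$.
2. At each tail node, outflow equals inflow. The source has inflow 1.
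3. For each edge of the layer, $x_e+\bar x_e=1$.

The last equation says that the flow into accepting nodes is 1.

Replace each $x_e$ on a right side by $1-\bar x_e$, and move $\bar x_e$ to the left. Equation $t$ becomes $u_t=b_t$. Here $b_t$ is a positive integer, and $u_t$ is a sum of distinct variables and possibly one fresh coin. Each variable occurs in at most four equations, the first of which belongs to its own layer. Let $m$ be the number of equations, and let $U$ be the number of variables plus one.

*The game.* Make each equation a round. Represent each variable by $N$ items, active in the equations that contain it. Its value is the fraction of those items bought. Set $k_t=N$ if equation $t$ contains a coin, and $k_t=0$ otherwise. Set $\theta_t=1+\log(Nb_t)$.

Then $n=NU$ and $Y_t=Nu_t$. Since $u_t,b_t\le U$,

$$\theta_tY_t-g(Y_t)=Nb_t-N\Big[u_t\log\frac{u_t}{b_t}-u_t+b_t\Big]\le Nb_t-\frac{N(u_t-b_t)^2}{2U}.\tag{12}$$

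If the formula is true, following the honest prover's path satisfies every equation. Hence $\mathrm{val}=N\sum_tb_t$.

Suppose the formula is false. Fix an optimal deterministic strategy that ignores the coins of rounds with $k_t=0$. Put $E=\sum_t|u_t-b_t|$. Each $\bar x_e$ was substituted at most twice, so the original flow, reading and acceptance equations have total violation at most $2E$.

Define a prover that, at a choice node, selects an outgoing edge with probability proportional to $x_e$. If the outflow is zero, it selects arbitrarily. This prover is legal, since the variables of a layer depend only on coins read by that layer.

Fix the coins, and let $f_e$ be the probability that the resulting path uses $e$. Let $d_k$ be the sum of $|f_e-x_e|$ over layer $k$, with $d_0=0$. The total difference between node probabilities and outflows at layer $k$ is at most $d_{k-1}+2E$. In a choice layer, this also bounds $d_k$.

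In a reading layer, the total flow is within $2E$ of 1, and $s_k$ is within $2E$ of the coin. So the wrong edges carry flow at most $4E$, which adds at most $8E$ to $d_k$. Thus $d_M\le10ME$, and the acceptance probability is at least $1-12ME$.

Soundness now gives $\mathbb E\,E\ge1/(24M)$. By (12) and the Cauchy–Schwarz inequality,

$$\mathrm{val}\le N\sum_tb_t-8\gamma n,\qquad\text{where }\ 8\gamma=\frac1{1152\,U^2mM^2}.$$

(a) Apply Proposition 5 with this $\gamma$, and put
$$R_0=\frac1{T_0}\Big(N\sum_tb_t+\frac c2\sum_tk_t-2\gamma n\Big).$$
A true formula gives $R^*\ge R_0$. A false formula gives $R^*\le R_0-4\gamma n/T_0$.

The quantities $1/\gamma$ and $T_0/H$ are bounded by fixed polynomials in the formula length and $\log n$. Take $N$ to be a sufficiently large fixed power of the formula length. Then $K=O(\log n)$, $T_0\le Hn^\epsilon$, and $4\gamma n/T_0\ge3\Gamma$, where $\Gamma=n^{1-\epsilon}/H$. This proves (a).

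(b) Suppose that for some $k$, all these networks have feasible policies of size $n^k$ and loss at most $\Gamma$. We give an MA protocol for the formula.

Merlin sends a circuit, its memory contents, and the primary states at the start of a period. Arthur repeatedly simulates that period, replacing illegal decisions by default legal ones. He estimates the expected per-slot value of $\Lambda+z\sum_i\eta_i$ within $\Gamma/4$, with high probability. This takes polynomial time.

If the formula is true, the assumed policy has average profit at least $R_0-\Gamma$. By (11), some starting state gives a value of at least $R_0-2\Gamma$. If the formula is false, (5) bounds the value by $R_0-3\Gamma$ for every message. Arthur accepts above $R_0-5\Gamma/2$. Hence $\mathrm{PSPACE}\subseteq\mathrm{MA}$. ∎
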